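# Throughput of TCP CUBIC under Adaptive Losses and a Worst-Case Guarantee for General Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard throughput expressions for TCP CUBIC assume periodic or independent losses. In this paper, the loss probabilities may vary arbitrarily in time and may react to the whole history of the network. We consider long-lived CUBIC and Reno flows in congestion avoidance, with constant round trip times (RTTs) and a bounded bias in the losses of different flows. All results hold up to constant factors and an additive term, the rate that a flow builds up in one feedback delay. We first express the throughput of a flow through the path of its loss probability. We then consider any network whose links drop packets only when loaded to a fixed fraction of capacity and are not overloaded on average. Every flow obtains at least the smaller of two explicit rates, one computed from synchronized periodic losses and the other from independent losses. No stability assumption is made, and the constants do not depend on the topology, the capacities, the RTTs or the number of flows. The guarantee is attained when the competing flows are single-hop and carry at least half of each link, the delays are short relative to the loss cycle, and the dropping threshold is a small enough constant. In particular, the worst-case share of a flow in CUBIC mode that crosses $H$ identical bottlenecks is then of order $H^{-3}$, whereas independent losses give $H^{-3/4}$.

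## 1 Introduction

Loss-based congestion control decides how much of the Internet's capacity is shared, and CUBIC [1], [2] is its most widely deployed form. It is usually evaluated through a response function, which gives throughput in terms of the loss probability $p$ and the round trip time $R$. In a network, however, losses are produced by the flows themselves. They come in bursts and are reported late, and the resulting feedback loop can be unstable [3]. We ask what throughput a CUBIC flow can count on in these conditions.

We begin with the literature on additive increase multiplicative decrease (AIMD). A single flow is analyzed under independent packet losses in [4] and under a stationary sequence of loss epochs in [5]. The bias against flows with several bottlenecks is studied in [6]. In [7], the authors find throughput to be inversely proportional to a power of the RTT between $1$ and $2$. In [8], the authors derive a mean-field limit for networks of AIMD flows. Two papers are closest to our network result. In [9], Edmonds gives a competitive analysis of AIMD in a general network, in a model where a saturated router makes the flows through it back off. In [10], Garg and Young allow delays and adversarial losses, provided that links drop only when congested and do so almost fairly. They bound the total weighted throughput of a multiplicative-increase protocol, which may give individual flows almost nothing. Our assumptions on links are a stochastic counterpart of theirs. Per-flow guarantees have gained interest since [11], where the authors show that delay-convergent algorithms can starve a flow.

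For CUBIC, the response function under periodic losses is computed in [1]. In [12], Poojary and Sharma justify that computation and obtain a scaling limit under independent losses. With a Monte Carlo estimate, this leads them to approximate the mean window by
$$\max\{1.3004\,(R/p)^{3/4},\ 1.31/\sqrt p\}. \tag{1}$$
In [13], they insert single-flow response functions into approximate models of a general network and test the predictions by simulation. A single bottleneck is studied through a mean-field model in [14] and through the local stability of a fluid model in [15]. We know of no proof that a CUBIC flow in a general network receives a definite share of the capacity.

In this paper, we show that the two loss models compared in [12] also govern the worst case. We work with a class of sources that contains CUBIC and Reno in congestion avoidance with constant RTTs, and we assume that the bias in losses between flows is bounded. Up to constant factors and the additive term mentioned in the abstract, we prove the following.

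- For every loss probability process, the throughput is the time average of an explicit functional of that process (Theorem 1). For a constant loss probability, this reduces to (1).
- If two flows in CUBIC mode see the same loss probability and their RTTs have ratio $\sigma\ge1$, then their throughput ratio lies between $\sigma^{1/4}$ and $\sigma$. For any number of flows, these are the only constraints (Theorem 2).
- Suppose that links drop only when loaded to a fixed fraction of capacity and are not overloaded on average. Then every flow obtains the smaller of a periodic-loss rate and an independent-loss rate, both computed from the links on its route (Theorem 3). This is our main result.
- This guarantee is attained for single-hop cross traffic carrying at least half of each link, short delays and a small dropping threshold (Theorem 4).
- For a single drop-tail link with Poisson-paced sources, the guarantee holds with no assumption on the losses, once the buffer and the bandwidth-delay product are logarithmically large (Theorem 5).

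The constants that our proofs give are large. The results identify the dependence on the network parameters, and they do not replace numerical coefficients such as those in (1).

The rest of the paper is arranged as follows. Section 2 gives the system model. Section 3 treats arbitrary losses on one path. Section 4 proves the network guarantee and its tightness. Section 5 applies it to a drop-tail buffer, and Section 6 concludes. A lemma on point processes is in the Appendix.

## 2 System model

### 2.1 Window evolution

A flow with window $W$ and constant RTT $R$ sends at rate $x=W/R$. As in [12], we ignore slow start and put no upper bound on the window. The source learns of a loss one RTT after sending the lost packet. It then reduces its window, unless it has already done so since sending that packet.

A reduction takes the window from $W_0\ge 1$ to $W_1=\max\{(1-\beta)W_0,1\}$, where $0<\beta\le 1/2$. With $t$ measured from this reduction, let
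$$W_{cubic}(t)=C(t-K)^3+W_{max},\qquad CK^3=W_{max}-W_1,\qquad W_{reno}(t)=W_1+\alpha t/R,$$
where $0<\alpha\le1$. Here $W_{max}=W_0$, or $W_{max}=\max\{(1-\beta/2)W_0,W_1\}$ when the fast convergence rule of [2] applies. In either case $W_1\le W_{max}\le2W_1$.

A *CUBIC-mode* flow follows $W_{cubic}$, a *Reno* flow follows $W_{reno}$, and a *full CUBIC* flow follows the larger of the two. Each flow begins such a growth phase at time $0$.

### 2.2 Losses

There are finitely many flows and links. We write $l\in r$, or $r\ni l$, when flow $r$ uses link $l$. Its packets reach that link after a constant delay $d_{rl}\geq 0$. The rates $x_r$ are adapted to a filtration $(\mathcal F_t)$, are right-continuous with left limits, and have deterministic initial values.

Link $l$ has a loss probability $p_l(t)$. This is any nonnegative, predictable, locally integrable process, and we impose no upper bound on it. The losses of flow $r$ form a simple point process. Those at link $l$ have an intensity $\lambda_{rl}$, and we assume the following for some $\kappa\ge1$.

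**(N1)** $\quad p_l(t)\,x_r(t-d_{rl})\le\lambda_{rl}(t)\le\kappa\,p_l(t)\,x_r(t-d_{rl})$.

Left limits are understood in intensities. Some bound on the bias is needed, since a link could otherwise reserve all its drops for one flow.

Flow $r$ may also suffer channel losses. We model these by a private link that satisfies (N1) with loss probability $e_r(t)$, and which is not included in sums over $l\in r$. The end-to-end loss probability and its integral are
$$q_r=e_r+\sum_{l\in r}p_l,\qquad \Lambda_r(s,t)=\int_s^tq_r(u)\,du .$$
We put $S_r(t)=\mathbb E\int_0^tx_r(s)\,ds$ and define the throughput as $\theta_r=\liminf_{t\to\infty}S_r(t)/t$.

### 2.3 Regular sources

Our proofs use only three properties of a source. A *profile* is a continuous function $X:[0,\infty)\to[0,\infty)$, not identically zero, such that for some $k\ge1$,
$$\lambda X(v)\le X(\lambda v)\le\lambda^kX(v)\qquad(\lambda\ge1,\ v\ge0). \tag{2}$$
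One can think of $X(v)$ as the rate reached after a loss-free time $v$. The *level* of a flow is $V(t)=X^{-1}(x(t))$. For $t<0$ we set $V(t)=(V(0)+t)^+$ and $x(t)=X(V(t))$.

Fix $\gamma,b\in(0,1)$ and $0<\delta\le D$, with $D$ larger than every $d_{rl}$. A flow is *regular* if the following hold for all $0\le s\le t$.

**(A1)** $V(t)\le V(s)+t-s$.

**(A2)** If there is no loss in $[s,t-\delta]$, then $V(t)\ge\gamma(t-s-D)$.

**(A3)** If there is a loss in $[s+D,t-D]$, then $V(t)\le bV(s)+t-s+D$.

Property (A1) extends to negative times. Different flows may have different profiles $X_r$.

**Proposition 1.** *CUBIC-mode, Reno and full CUBIC flows are regular, with the respective profiles*
$$X(v)=\frac{Cv^3}{R},\qquad X(v)=\frac v{R^2},\qquad X(v)=\frac1R\max\Big\{27Cv^3,\frac{3v}R\Big\},$$
*provided that $d_{rl}+\delta\le R\le D$ and $X(D)\ge1/R$. One can take $k=3$, or $k=1$ for Reno. The constants $\gamma,b$ depend only on $\alpha,\beta$.*

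*Proof.* Consider one growth phase. Since $W_{max}\le2W_1$, both $CK^3$ and $C|t-K|^3$ are at most $W_{cubic}(t)$. Hence
$$\dot W_{cubic}\le3C^{1/3}W_{cubic}^{2/3},\qquad t\le K+|t-K|\le2(W_{cubic}/C)^{1/3}.$$
In CUBIC mode this gives $\dot V\le1$ and $V\ge t/2$. For Reno, $V=RW$, so $\dot V\le1$ and $V\ge\alpha t$. For full CUBIC, $3V=\min\{(W/C)^{1/3},RW\}$. Therefore $\dot V/V\le\dot W/W\le1/V$ almost everywhere, and $3V\ge\min\{1/2,\alpha\}\,t$.

Reductions do not raise $V$, so (A1) holds. If there is no loss in $[s,t-\delta]$, there is no reduction in $[s+D,t]$, which gives (A2). A loss in $[s+D,t-D]$ forces a reduction in $(s,t]$. By (2), that reduction takes the level from $V$ to at most $\max\{bV,D\}$, where $b=(1-\beta)^{1/3}$. With (A1), this gives (A3). ∎

For $p>0$, define $w(p)$ and $\rho(p)$ by
$$p\,w(p)\,X(w(p))=1,\qquad \rho(p)=X(w(p)).$$
We regard $X(T)$ as the rate under losses of period $T$, and $\rho(p)$ as the rate under independent losses of probability $p$. For full CUBIC,
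$$R\rho(p)=\max\{(27C)^{1/4}(R/p)^{3/4},\ \sqrt{3/p}\},$$
which is (1) with different coefficients.

For $\Gamma\ge1$, the ratios $w(p)/w(\Gamma p)$ and $\rho(p)/\rho(\Gamma p)$ have product $\Gamma$. The first is at least $1$ and, by (2), at most the second. Hence
$$\Gamma^{-1}\rho(p)\le\rho(\Gamma p)\le\Gamma^{-1/2}\rho(p). \tag{3}$$

From now on, all flows are regular and (N1) holds. The letter $A$ denotes a constant, possibly different at each occurrence, that depends only on $k,\gamma,b,\kappa$ unless we say otherwise. We write $|\cdot|$ for Lebesgue measure.

Our estimates contain the additive term $X_r(D)$. Suppose that all flows are in CUBIC mode with a common $C$ and with RTTs at most $C^{-1/3}$, which is about $1.36$ seconds for $C=0.4$. We may then take $D=C^{-1/3}$. The term equals $1/R_r\le\theta_r$, so it can be absorbed into the constants.

## 3 Throughput under Arbitrary Losses

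### 3.1 A response function for time-varying losses

We fix one flow and drop its index. Define
$$U(t)=\max\{v\in[0,t]:\ X(v)\,\Lambda(t-v,t)\le1\}. \tag{4}$$
Thus $U(t)$ is the longest recent period $v$ in which a sender of constant rate $X(v)$ would expect at most one loss. It depends only on the profile and the path of $q$. If $q\equiv p$, then $X(U(t))=\rho(p)$ for large $t$. If losses come in short, heavy bursts, then $U(t)$ is about the time since the last burst. We will show that $x$ and $X(U)$ have comparable time averages.

Fix a horizon $t$ and a length $h\ge D$. We call the intervals $I_j=[jh,(j+1)h)\cap[0,t]$ *blocks*. The level of a packet, or of its loss, is the level of the flow just before the packet was sent. Let $N_v$ be the number of blocks that contain a loss of level at least $v$, and let
$$L_v=|\{s\in(-\infty,t]:V(s)\ge v/2\}|,\qquad M=\frac8{1-b}.$$
All other sets of times below are subsets of $[0,t]$.

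The first lemma says that losses at a high level must be paid for with time spent near that level.

**Lemma 1.** *If $v\ge MD$, then $N_v\le(M+12)L_v/v$ on every sample path.*

*Proof.* Let $f=(V-v/2)^+$. By (A1), if $f(s_2)>0$ then $V\ge v/2$ on $[s_2-f(s_2),s_2]$. Also $f(s_2)-f(s_1)\le\min\{f(s_2),s_2-s_1\}$ for $s_1\le s_2$. So the net increase of $f$ over any interval is at most the time that $V$ spends at or above $v/2$ in that interval.

Consider a loss of level at least $v$ at a time $\tau\ge D$. By (A1), $V(\tau-D)\ge v-D$. By (A3), $V(\tau+D)\le bV(\tau-D)+3D$. Hence
$$f(\tau-D)-f(\tau+D)\ge\min\{v/2-D,\ (1-b)v-4D\}\ge3v/M.$$
List the $N_v$ blocks in order and pick such a loss from every third one. Discard the first and last picks. At least $N_v/3-2$ picks remain, and their intervals $[\tau-D,\tau+D]$ are disjoint and lie in $[0,t]$. Since $f\ge0$ and $f(-V(0))=0$, we get $(N_v/3-2)\,3v/M\le L_v$. That is, $N_v\le ML_v/v+6$. Finally, if $N_v\ge1$ then $L_v\ge v/2$ by (A1), so $6\le 12L_v/v$. ∎

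The second lemma is a counterpart for $U$.

**Lemma 2.** *For $s_1\le s_2$ we have $U(s_1)\ge U(s_2)-(s_2-s_1)$. For every $v>0$,*
$$X(v)\int_{\{U\ge v\}}q(s)\,ds\le\frac2v\,|\{U\ge v/2\}|.$$

*Proof.* The first claim follows from (4) by shortening the interval. The set
$$G=\{U\ge v\}=\{s\in[v,t]:X(v)\Lambda(s-v,s)\le1\}$$
is closed. Let $t_1=\max G$ and $t_{i+1}=\max(G\cap[0,t_i-v])$, for as long as these exist. The intervals $(t_i-v,t_i]$ are disjoint and cover $G$, and each contributes at most $1$ to the left side. By the first claim, $U\ge v/2$ on the right half of each. So there are at most $(2/v)|\{U\ge v/2\}|$ of them. ∎

We will sum over the dyadic levels $\mathcal V(v_0)=\{v_0,2v_0,4v_0,\dots\}$. By (2), for $u\ge0$,
$$2^{-k}\big(X(u)-X(v_0)\big)\le\sum_{v\in\mathcal V(v_0)}X(v)\mathbf 1\{u\ge v\}\le2X(u). \tag{5}$$
Taking $u=2V(s)$ and integrating gives
$$\sum_{v\in\mathcal V(v_0)}X(v)\,\mathbb EL_v\le2^{k+1}\big(S(t)+x(0)V(0)\big). \tag{6}$$

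**Theorem 1.** *Consider a regular flow satisfying (N1). Let $\hat S(t)=\mathbb E\int_0^tX(U(s))\,ds$ and $\Delta(t)=tX(D)+x(0)V(0)$. Then, for every $t\ge0$,*
$$S(t)\le A\big(\hat S(t)+\Delta(t)\big)\qquad\text{and}\qquad\hat S(t)\le A\big(S(t)+\Delta(t)\big).$$

*Proof.* We compare level sets, following the good-$\lambda$ method of Burkholder and Gundy [16]. Both $S(t)$ and $\hat S(t)$ are finite, since $V(s)\le V(0)+s$ and $U(s)\le s$.

Let $0<\epsilon\le1/M$. For $v\in\mathcal V(D/\epsilon)$ we use blocks of length $h=\epsilon v$. Then $h\ge D$, $2h\le v$ and $v\ge MD$. Until $\epsilon$ is fixed, the constants $A$ do not depend on it.

**Step 1: Upper bound on $S$.** Consider the times $s$ with $V(s)\ge2v$ and $U(s)<h$. If there is such a time, then $L_v\ge v$. So those with $s<h$ have measure at most $\epsilon L_v$.

If $s\ge h$, then $X(v)\Lambda(s-h,s)>1$. By (A1), every packet that reaches a link during $[s-h,s]$ has level at least $v$. Let $Y_j$ be the integrated intensity over $I_j$ of losses of level at least $v$. By (N1), $Y_j\ge1/2$ for the block containing $s$ or for the block before it. These times therefore have measure at most $4h\sum_j\min\{1,Y_j\}$. By Lemma 4 in the Appendix, the mean of this is at most $8h\,\mathbb EN_v$. Lemma 1 now gives
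$$\mathbb E|\{V\ge2v\}|\le\mathbb E|\{U\ge\epsilon v\}|+A\epsilon\,\mathbb EL_v.$$
We multiply by $X(v)$ and sum over $v$. By (2), (5) and (6),
$$4^{-k}S(t)\le tX(D/\epsilon)+2\epsilon^{-k}\hat S(t)+A\epsilon\big(S(t)+x(0)V(0)\big).$$
For a small enough $\epsilon$, the term in $S(t)$ on the right is absorbed on the left.

**Step 2: Upper bound on $\hat S$.** Consider the times $s$ with $U(s)\ge2v$ and $V(s)<\gamma h$. By (A2), there is a loss in $[s-2h,s]$. By Lemma 2, it occurs in the set $\{U\ge v\}$.

By (N1) and Lemma 2, the mean number of losses of level below $v$ in that set is at most $(2\kappa/v)\,\mathbb E|\{U\ge v/2\}|$. Each of them accounts for a set of times $s$ of measure at most $2h$. The losses of level at least $v$ lie in $N_v$ blocks, and each block accounts for at most $3h$. Hence
$$\mathbb E|\{U\ge2v\}|\le\mathbb E|\{V\ge\gamma\epsilon v\}|+4\kappa\epsilon\,\mathbb E|\{U\ge v/2\}|+A\,\mathbb EL_v.$$
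Summing as before,
$$4^{-k}\hat S(t)\le tX(D/\epsilon)+2(\gamma\epsilon)^{-k}S(t)+2^{k+3}\kappa\epsilon\,\hat S(t)+A\big(S(t)+x(0)V(0)\big).$$
A small enough $\epsilon$ completes the proof. ∎

### 3.2 RTT fairness

Consider $n$ flows with profiles $X_i(v)=a_iv^k$, where $a_1\ge\dots\ge a_n>0$. Put $\sigma_{ij}=a_i/a_j$ and $\Theta_i=\theta_i+X_i(D)$. At a common loss period, the ratio of the rates $X_i$ and $X_j$ is $\sigma_{ij}$. At a common loss probability, the ratio of $\rho_i$ and $\rho_j$ is $\sigma_{ij}^{1/(k+1)}$. We show that these are the two extremes.

**Theorem 2.** *Let these flows be regular, satisfy (N1) and have the same loss probability process $q$.*

*(a) For every $q$ and all $i\le j$,*
$$A^{-1}\sigma_{ij}^{1/(k+1)}\,\Theta_j\le\Theta_i\le A\,\sigma_{ij}\,\Theta_j.$$

*(b) Suppose that the numbers $z_i\ge X_i(D)$ satisfy $\sigma_{ij}^{1/(k+1)}\le z_i/z_j\le\sigma_{ij}$ for all $i\le j$. Then there is a process $q$ for which $z_i/A\le\Theta_i\le Az_i$ for all $i$.*

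*Proof.* Let $J_i=\liminf_t t^{-1}\mathbb E\int_0^tU_i^k$. By Theorem 1, $\Theta_i$ is within a factor $A$ of $a_i(J_i+D^k)$.

**(a)** Write $\sigma=\sigma_{ij}$. From (4), $U_i\le U_j$, which gives the upper bound.

For the lower bound, let $v>0$ and $h=\sigma^{-1/(k+1)}v/4$. Suppose that $U_j(s)\ge2v$ and $U_i(s)<h$. Then $X_i(h)\Lambda(s-h,s)>1$ and $[s-h,s]\subset\{U_j\ge v\}$. By Fubini's theorem and Lemma 2, such times have measure at most
$$hX_i(h)\int_{\{U_j\ge v\}}q\le2\cdot4^{-k-1}\,|\{U_j\ge v/2\}|.$$
Hence $|\{U_j\ge2v\}|\le|\{U_i\ge h\}|+2\cdot4^{-k-1}|\{U_j\ge v/2\}|$. Integrating against $kv^{k-1}dv$ gives
$$2^{-k}\int_0^tU_j^k\le4^k\sigma^{k/(k+1)}\int_0^tU_i^k+2^{-k-1}\int_0^tU_j^k.$$
So $J_j\le A\sigma^{k/(k+1)}J_i$, as required.

**(b)** Let $u_i=X_i^{-1}(z_i)\ge D$. The hypotheses say that $u_i$ is nondecreasing in $i$ and that $u_iz_i$ is nonincreasing. Therefore the concave function $\Phi(z)=\min_i(1+z/z_i)/u_i$ satisfies
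$$1/u_i\le\Phi(z_i)\le2/u_i.$$
Redefine $\Phi$ to be linear through the origin on $[0,z_n]$ and constant beyond $z_1$. It remains concave and piecewise linear, so it is a finite sum $\Phi(z)=\sum_jf_j\min\{1,m_jz\}$ with $f_j,m_j>0$.

Take independent Poisson processes of rates $f_j$. Each point of the $j$th process adds $m_j/\tau$ to $q$ for a duration $\tau=u_1/8$. For $s\ge v=u_i/8$,
$$\mathbb P(U_i(s)<v)\le\mathbb E\min\{1,z_i\Lambda(s-v,s)\}\le(v+\tau)\Phi(z_i)\le1/2.$$
For $s\ge v\ge u_i$, the inequality $1-e^{-y}\ge\min\{1,y\}/2$ gives
$$\mathbb P(U_i(s)\ge v)\le\mathbb Ee^{1-z_i\Lambda(s-v,s)}\le e^{1-(v-\tau)\Phi(z_i)/2}\le e^{1-v/(4u_i)}.$$
Thus $J_i$ is within a factor $A$ of $u_i^k$. ∎

For CUBIC-mode flows with a common $C$, we have $\sigma_{ij}=R_j/R_i$, so the exponent of the RTT bias lies between $1/4$ and $1$. For Reno, $\sigma_{ij}=(R_j/R_i)^2$, so it lies between $1$ and $2$. This is the range reported in [7].

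## 4 Throughput in General Networks

### 4.1 A guarantee for every flow

We now give link $l$ a capacity $c_l>0$ and write $y_l(t)=\sum_{i\ni l}x_i(t-d_{il})$ for its load. Let $\mathcal G_l(t)$ be the $\sigma$-field generated by $p_l(s)$ and $\int_0^sp_l$ for $s\le t$. Fix $\eta\in(0,1]$. In this subsection $A$ may also depend on $\eta$.

**(N2)** For all large $t$, $\ \mathbb E[y_l(t)\mid\mathcal G_l(t)]\ge\eta c_l$ on the event $\{p_l(t)>0\}$.

**(N3)** $\ \limsup_{t\to\infty}t^{-1}\sum_{i\ni l}S_i(t)\le c_l$.

Condition (N2) holds if the link drops packets only when its load is at least $\eta c_l$. It also holds if $p_l$ is constant and the mean load is at least $\eta c_l$, as in fixed-point models. Condition (N3) says that the link is not overloaded on average. The links may otherwise behave in any way, and they may cooperate against a flow.

Define a period $T_l$ and a loss probability $\pi_l$ by
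$$\sum_{i\ni l}X_i(T_l)=c_l,\qquad\sum_{i\ni l}\rho_i(\pi_l)=c_l. \tag{7}$$
These describe link $l$ as an isolated bottleneck, under synchronized periodic losses and under independent losses respectively. Along a route, loss frequencies add in the first model and loss probabilities add in the second. With $\bar e_r=\limsup_t t^{-1}\mathbb E\int_0^te_r$, assumed finite, we set
$$\phi_r=\min\Big\{X_r\Big(\frac1{\sum_{l\in r}1/T_l}\Big),\ \ \rho_r\Big(\bar e_r+\sum_{l\in r}\pi_l\Big)\Big\},\qquad u_r=X_r^{-1}(\phi_r). \tag{8}$$

The key step is to bound how often one link can hit a sender of rate $z$. Whenever the link drops packets, part of its load comes from flows that are above both of their rates in (7). Lemma 1 limits how often these flows can be hit. We use blocks of length $D$.

**Proposition 2.** *Suppose that link $l$ satisfies (N2) and (N3), and that $T_l\ge4MD/\eta$. Then, for every $z>0$,*
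$$\limsup_{n\to\infty}\frac1{nD}\sum_{j<n}\mathbb E\min\Big\{1,\ z\int_{I_j}p_l\Big\}\le A\Big(\frac1{T_l}+z\pi_l\Big).$$

*Proof.* Let $t=nD$ and $\nu=1/T_l+z\pi_l$. Let $\mu$ be the random measure on $[0,t]$ whose density at $s\in I_j$ is
$$z\,p_l(s)\,\mathbf 1\Big\{z\int_{jD}^sp_l<1\Big\}.$$
Then $\mu(I_j)=\min\{1,z\int_{I_j}p_l\}$, and we have to bound $m=\mathbb E\mu([0,t])\le n$. The density at $s$ is $\mathcal G_l(s)$-measurable, so (N2) gives
$$\mathbb E\int y_l\,d\mu\ge\eta c_l\,m-O(1)\qquad(t\to\infty). \tag{9}$$

For each flow $i\ni l$, put $v_i=(\eta/4)\max\{T_l,w_i(\pi_l)\}\ge MD$. By (2) and (7),
$$\sum_{i\ni l}X_i(v_i)\le\frac{\eta c_l}2,\qquad\max\Big\{\frac1v,\frac z{vX_i(v)}\Big\}\le\Big(\frac4\eta\Big)^{k+1}\nu\quad\text{for }v\ge v_i. \tag{10}$$

Fix $v\ge v_i$ and let $G_v=\{s:V_i(s-d_{il})\ge v\}$. Let $Y_j$ be the integrated intensity over $I_j$ of the losses of flow $i$ of level at least $v$. By (N1), $Y_j\ge X_i(v)\int_{I_j\cap G_v}p_l$. Hence
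$$\mu(I_j\cap G_v)\le\min\Big\{1,\frac{zY_j}{X_i(v)}\Big\}\le\max\Big\{1,\frac z{X_i(v)}\Big\}\min\{1,Y_j\}.$$
We sum over $j$ and apply Lemmas 4 and 1 to flow $i$. With (10), this gives
$$\mathbb E\mu(G_v)\le2\max\Big\{1,\frac z{X_i(v)}\Big\}\mathbb EN_v\le A\nu\,\mathbb EL_v.$$
Now multiply by $X_i(v)$ and sum over $v\in\mathcal V(v_i)$. By (5) and (6),
$$\mathbb E\int x_i(s-d_{il})\,\mu(ds)\le X_i(v_i)\,m+A\nu S_i(t)+O(1).$$
Summing over $i\ni l$ and using (9), (10) and (N3), we obtain
$$\eta c_l\,m\le\frac{\eta c_l}2\,m+A\nu c_l\,t+o(t).$$
This proves the proposition. ∎

**Theorem 3.** *Consider any network of regular flows satisfying (N1), and a flow $r$ whose links satisfy (N2) and (N3). Then, for every $v>0$,*
$$\limsup_{t\to\infty}\frac1t\,\mathbb E\,|\{s\in[0,t]:x_r(s)<X_r(v)\}|\le A\,\frac{v+D}{u_r}. \tag{11}$$
*Consequently,*
$$\theta_r\ge\phi_r/A-X_r(D).$$
*The constant $A$ depends only on $k,\gamma,b,\kappa$ and $\eta$.*

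*Proof.* If $u_r<4MD/\eta$, then (11) holds trivially for $A\ge4M/\eta$. Otherwise Proposition 2 applies to every $l\in r$, because $T_l\ge u_r$. By (8),
$$\sum_{l\in r}\frac1{T_l}\le\frac1{u_r},\qquad\phi_r\Big(\bar e_r+\sum_{l\in r}\pi_l\Big)\le\frac1{u_r}. \tag{12}$$

We count the blocks in which flow $r$ has a loss. By Lemma 1, at most $A(t+V_r(0))/u_r$ blocks contain a loss of level at least $u_r$. The losses of lower level have intensity at most $\kappa\phi_rq_r$. By Lemma 4, the probability that $I_j$ contains one of them is at most
$$2\kappa\,\mathbb E\Big[\phi_r\int_{I_j}e_r+\sum_{l\in r}\min\Big\{1,\phi_r\int_{I_j}p_l\Big\}\Big].$$
We sum over $j$ and use Proposition 2 with $z=\phi_r$, followed by (12). The mean number of blocks with a loss is then at most $At/u_r+o(t)$.

If $V_r(s)<v$ and $s\ge v/\gamma+D$, then by (A2) there is a loss in $[s-v/\gamma-D,s]$. Each block with a loss accounts for a set of such times of measure at most $v/\gamma+2D$. This proves (11).

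Let $A\ge1$ be the constant in (11). If $D\le u_r/(4A)$, the choice $v=u_r/(4A)$ gives $\theta_r\ge\frac12(4A)^{-k}\phi_r$. Otherwise $X_r(D)\ge(4A)^{-k}\phi_r$. The bound on $\theta_r$ follows in both cases. ∎

The theorem covers any mixture of CUBIC-mode, full CUBIC and Reno flows. In CUBIC mode we can solve (7) explicitly and absorb the additive term as in Section 2.3.

**Corollary 1.** *In Theorem 3, suppose that all flows are in CUBIC mode with a common $C$ and RTTs at most $C^{-1/3}$, and that $e_r=0$. Then*
$$\theta_r\ge\frac1A\min\left\{\frac1{R_r}\Big[\sum_{l\in r}\Big(\frac1{c_l}\sum_{i\ni l}R_i^{-1}\Big)^{1/3}\Big]^{-3},\ \ \frac1{R_r^{1/4}}\Big[\sum_{l\in r}\Big(\frac1{c_l}\sum_{i\ni l}R_i^{-1/4}\Big)^{4/3}\Big]^{-3/4}\right\}.$$

### 4.2 Tightness of the guarantee

The rate $\phi_r$ depends only on the links of the route and the flows that use them. We now show that, under the conditions of Theorem 4 below, no larger order of magnitude can be guaranteed from this information. We first need a bound that holds at fixed times.

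**Lemma 3.** *There is a constant $A_1\ge1$ with the following property. If $w\ge D$ and $X(w)\Lambda(s-w,s)\ge1$ for all $s$ beyond a fixed time, then $\limsup_{t\to\infty}\mathbb Ex(t)\le A_1X(w)$.*

*Proof.* For large $s$, let $\xi=b$ if $V(s+3w)\le bV(s)+4w$, and let $\xi=1$ otherwise. By (A1), $V(s+3w)\le\xi V(s)+4w$ in both cases.

Suppose that $\xi=1$. By (A3), there is no loss in $[s+w,s+2w]$. Also $V(s+3w)>4w$, so $V\ge w$ on $[s,s+3w]$. Thus the integrated loss intensity over $[s+w,s+2w]$ is at least $1$. Lemma 4 gives $\mathbb P(\xi=1\mid\mathcal F_s)\le1/2$. By Minkowski's inequality,
$$\|V(s+3w)\|_k\le\Big(\frac{1+b^k}2\Big)^{1/k}\|V(s)\|_k+4w.$$
Hence $\limsup_t\|V(t)\|_k\le Aw$. The claim follows from $x\le X(w)\,(1+(V/w)^k)$. ∎

**Theorem 4.** *There are constants $\eta_0>0$ and $A$, depending only on $k,\gamma,b,\kappa$, with the following property. Let $\eta\le\eta_0$, let the flows be regular and satisfy (N1), and let $e_r$ be constant. Suppose that:*

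1. *every flow other than $r$ uses a single link, on the route of $r$, and has no channel losses;*
2. *$X_r(T_l)\le c_l/2$ and $\rho_r(\pi_l)\le c_l/2$ for every $l\in r$;*
3. *$u_r\ge AD$.*

*Then there are deterministic functions $p_l$ under which (N2) and (N3) hold and $\limsup_{t\to\infty}\mathbb Ex_r(t)\le A\phi_r$.*

*Proof.* We give one construction for each term of (8). Put $\epsilon=1/(8\kappa A_1)$ and $\Gamma=4A_1^2$. By condition 3, we may assume that $D\le\epsilon u_r/(4\Gamma)$. Recall that $u_r\le T_l$.

**Independent losses.** Let $p_l\equiv\Gamma\pi_l$. Apply Lemma 3 to each flow $i\ni l$ with $w=\max\{w_i(\Gamma\pi_l),D\}$. By (2), (3) and (7),
$$\limsup_t\mathbb Ey_l(t)\le A_1\sum_{i\ni l}\big(\rho_i(\Gamma\pi_l)+X_i(D)\big)\le A_1\big(\Gamma^{-1/2}+D/T_l\big)c_l\le c_l.$$
This gives (N3). Let $P=\bar e_r+\sum_{l\in r}\pi_l$. Since $q_r\ge P$ and $w_r(P)\ge u_r\ge D$, Lemma 3 also gives $\limsup_t\mathbb Ex_r(t)\le A_1\rho_r(P)$.

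To check (N2), take a flow $i\ne r$ on link $l$ with $w=w_i(\Gamma\pi_l)\ge D/\epsilon$. For large $t$, its mean number of losses in $[t-2\epsilon w,t]$ is at most
$$2\epsilon w\cdot\kappa\Gamma\pi_l\cdot2A_1X_i(w)=1/2.$$
By (A2), $V_i(t)\ge\gamma\epsilon w$ with probability at least $1/2$. So $\mathbb Ex_i(t)\ge\frac12(\gamma\epsilon)^k\rho_i(\Gamma\pi_l)$.

By condition 2 and (3), the rates $\rho_i(\Gamma\pi_l)$ of the flows $i\ne r$ on link $l$ sum to at least $c_l/(2\Gamma)$. Those with $w_i(\Gamma\pi_l)<D/\epsilon$ contribute at most $\sum_{i\ni l}X_i(D/\epsilon)\le c_l/(4\Gamma)$. Hence $\mathbb Ey_l(t)\ge(\gamma\epsilon)^kc_l/(8\Gamma)$ for large $t$. Since $p_l$ is deterministic, this is (N2) for small $\eta_0$.

**Staggered periodic losses.** Let $T=(\sum_{l\in r}1/T_l)^{-1}$ and $\tau=\epsilon T$. Since $T\ge u_r$, we have $\tau\ge6D$. Choose integers $j_l\ge0$ such that $P_l=2^{j_l}\tau$ lies in $(\epsilon T_l/2,\epsilon T_l]$. Then
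$$\sum_{l\in r}2^{-j_l}\ge\sum_{l\in r}T/T_l=1.$$

We assign to each link a residue class modulo $2^{j_l}$, so that these classes cover the integers. To do so, treat the links in increasing order of $j_l$. When link $l$ is reached, the uncovered integers form a union of classes modulo $2^{j_l}$. Assign one of them to $l$, or any class if none is left. The displayed inequality ensures that every integer is covered at the end.

Let $m=\max_i1/X_i(\tau)$. Set $p_l=m/\delta$ on $[n\tau,n\tau+\delta)$ for every $n\ge1$ in the class of $l$, and $p_l=0$ elsewhere. Every late interval of length $2P_l$ contains a whole burst of link $l$. So Lemma 3 gives
$$\limsup_t\mathbb Ey_l(t)\le A_1\sum_{i\ni l}X_i(2P_l)\le2\epsilon A_1c_l\le c_l,$$
which implies (N3). Every late interval of length $2\tau$ contains a whole burst of some link. So $\limsup_t\mathbb Ex_r(t)\le A_1X_r(2\tau)\le A_1X_r(T)$.

Finally, let $t\in[n\tau,n\tau+\delta)$ lie in a late burst of link $l$. A flow $i\ne r$ on this link has no loss in $[n\tau-P_l+\delta,n\tau)$. By (A2),
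$$V_i(t-d_{il})\ge\gamma(P_l-3D)\ge\gamma\epsilon T_l/4.$$
By condition 2, $y_l(t)\ge(\gamma\epsilon/4)^kc_l/2$ almost surely. This gives (N2) for small $\eta_0$.

We use the construction that corresponds to the smaller term in (8). ∎

In the first construction the load condition in (N2) holds in the mean, and in the second it holds pathwise. The bursts satisfy $p_l\le1$ whenever $\delta X_i(\tau)\ge1$ for all $i$.

As an example, let a CUBIC-mode flow cross $H$ links of capacity $c$. Let each link also carry $n-1\ge1$ single-hop CUBIC-mode flows with the same parameters and RTT. Fix $\eta\le\eta_0$ and take $c$ large. Theorems 3 and 4 show that the worst-case throughput of the long flow is of order $c/(nH^3)$. The independent-loss term in (8) is $c/(nH^{3/4})$. A prediction based only on a response function such as (1) can therefore be too large by a factor of order $H^{9/4}$.

## 5 Application to a Drop-Tail Buffer

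We now derive (N1)–(N3) from a packet-level queue. Consider one link of speed $c$ packets per second, shared by any mixture of the sources in Proposition 1. Flow $i$ feeds the link with a point process of intensity $x_i(t)$, and no two packets arrive together. The whole delay is placed in the feedback path, and queueing delay is neglected in the RTT.

Let $Z(t)\in[0,B]$ be the workload, in packets. It drains at rate $c$. An arrival is lost if $Z(t-)>B-1$, and otherwise it adds $1$ to $Z$. There are no other losses. Let $g_r$ be the lower limit of the mean rate at which packets of flow $r$ are accepted. Let $R_{min}$ be the smallest RTT, and define $T$ and $\pi$ by (7) with capacity $c$. The observation that Poisson pacing allows logarithmic buffers is from [17].

**Theorem 5.** *In this model, suppose that $B\ge\max\{1,\log_2(1/\pi)\}$ and $cR_{min}\ge6\ln(1/\pi)$. Then every flow satisfies*
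$$g_r\ge\frac1A\min\{X_r(T),\rho_r(\pi)\}-X_r(D),$$
*where $A$ depends only on the parameters $\alpha,\beta$ of the sources.*

*Proof.* Let $y=\sum_ix_i$. The loss intensity of flow $i$ is $x_i(t-)\mathbf 1\{Z(t-)>B-1\}$. We split the indicator as $p(t)+e(t)$, according as $y(t-)\ge c/4$ or $y(t-)<c/4$, and treat $e$ as a channel loss of every flow. Then (N1) holds with $\kappa=1$, and (N2) holds with $c_l=4c$ and $\eta=1/16$.

**Step 1: Losses at low load.** The reductions of a flow are at least $R_{min}$ apart, and each one at most halves its rate. So $y(t)<c/4$ implies that $y\le c/2$ on $[t-R_{min},t]$.

While $y\le c/2$, the drift of $F=2^Z$ is at most
$$\frac c2F-c\ln2\cdot F\,\mathbf 1\{Z>0\}\le-\frac c6(F-4).$$
Start at time $t-R_{min}$, and set $F$ to zero from the first time that $y$ exceeds $c/2$. By Gronwall's inequality, the mean of this killed process at time $t$ is at most $2^Be^{-cR_{min}/6}+4$. Markov's inequality gives
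$$\bar e\le2e^{-cR_{min}/6}+2^{3-B}\le10\pi.$$

**Step 2: The number of lost packets.** Fix a flow and a level $v_0\ge MD$, and use blocks of length $D$. The mean number of its losses of level below $v_0$ in $[0,t]$ is at most $tX(v_0)$.

For $v\in\mathcal V(v_0)$, the losses with level in $[v,2v)$ have intensity at most $X(2v)$. After the first of them in a block, the mean number of further ones in that block is at most $DX(2v)$. Since $DX(D)\ge1$, Lemma 1 bounds their mean total number by
$$(1+DX(2v))\,\mathbb EN_v\le A\,(D/v_0)\,X(v)\,\mathbb EL_v.$$
We sum using (6), and take $v_0=A_0D$ with a large constant $A_0$. The mean number of losses of flow $i$ in $[0,t]$ is then at most
$$\tfrac12S_i(t)+tX_i(A_0D)+O(1). \tag{13}$$

**Step 3: Conclusion.** If $T<A_0D$, the claim is trivial for $A\ge A_0^3$. Otherwise $\sum_iX_i(A_0D)\le c$. The link accepts at most $ct+B$ packets by time $t$, so (13) gives $\sum_iS_i(t)\le4ct+O(1)$. This is (N3) with $c_l=4c$.

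Raising the capacity in (7) increases $T$ and decreases $\pi$. By Step 1 and (3), $\phi_r\ge\frac1{11}\min\{X_r(T),\rho_r(\pi)\}$. Theorem 3 and (13) now give
$$g_r\ge\theta_r/2-X_r(A_0D)\ge\phi_r/A-AX_r(D)$$
with $A\ge1$. Since $g_r\ge0$, we have $g_r\ge g_r/A\ge\phi_r/A^2-X_r(D)$. ∎

## 6 Conclusion

We have studied CUBIC and Reno flows with constant RTTs under loss probabilities that may adapt to the state of the network, assuming a bounded bias between flows. Up to constant factors and a delay term, the throughput of a flow is given by the functional (4). If links drop only under load and are not overloaded on average, every flow obtains the smaller of the periodic-loss and independent-loss rates in (8). Under the conditions of Theorem 4, this is the worst case. Each of the two models is needed: staggered periodic losses penalize long routes more, and independent losses give less to flows with short RTTs. The best constants remain open, as does the extension to queueing delays that are a large and varying part of the RTT.

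## Appendix

The following is a standard consequence of optional stopping, in the spirit of Lenglart's inequality [18].

**Lemma 4.** *Consider a simple point process with an $(\mathcal F_t)$-intensity on an interval $[s,t]$. Let $Y$ be the integral of the intensity over this interval, and let $G$ be the event that the interval contains a point. Then*
$$\tfrac12\mathbb P(G)\le\mathbb E\min\{1,Y\}\le2\,\mathbb P(G),\qquad\mathbb P(G^c\cap\{Y\ge1\}\mid\mathcal F_s)\le\tfrac12.$$

*Proof.* Stop the process when the integrated intensity reaches $1$. The mean number of points up to then is $\mathbb E\min\{1,Y\}$. Hence
$$\mathbb P(G)\le\mathbb E\min\{1,Y\}+\mathbb P(Y\ge1)\le2\,\mathbb E\min\{1,Y\}.$$

Next, let $Y'$ be the intensity integrated up to the first point, or up to $t$ if there is none. Then $\mathbb E[Y'\mid\mathcal F_s]=\mathbb P(G\mid\mathcal F_s)$, and $Y'=Y$ on $G^c$. So $\min\{1,Y\}\le Y'+\mathbf 1_G$, which gives the second inequality. Also,
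$$\mathbb P(G^c\cap\{Y\ge1\}\mid\mathcal F_s)\le\mathbb E[Y'\mid\mathcal F_s]=\mathbb P(G\mid\mathcal F_s).$$
The events $G^c\cap\{Y\ge1\}$ and $G$ are disjoint, so the last claim follows. ∎
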